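# A Short Proof of the Complexity Bound for Gradient Projection Routing

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short proof of the theorem of Tsai, Antonio, and Huang that Bertsekas' gradient projection algorithm for optimal routing attains relative accuracy $\varepsilon$ in $O(\varepsilon^{-2}Q)=O(\varepsilon^{-2}h_{\min}N_{\max})$ iterations. Here $Q$ is the ratio that sets the stepsize, $h_{\min}$ is the network diameter, and $N_{\max}$ is the largest number of paths on one link. We work in their model: capacities are of constant order, the start is a minimum hop routing, and the demands, scaling factors, marginal link costs, and numbers of active paths per origin–destination pair are bounded. The proof rests on one observation: in every iteration, each path either is nearly shortest or loses a prescribed fraction of its flow. Summing over paths and iterations gives the theorem. Under the same assumptions, a few more lines replace $\varepsilon^{-2}$ by $\varepsilon^{-1}$.**

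***Index Terms*—Algorithm complexity, gradient projection, multicommodity flow, routing.**

## NOMENCLATURE

| Symbol | Meaning |
|---|---|
| OD | Origin–destination. |
| GP | Gradient projection. |
| $h_{\min}$ | Network diameter, in hops. |
| $N_{\max}$ | Largest number of paths on one link. |
| $g_p$ | Excess length of path $p$ over a shortest path of its OD pair. |
| $t_p$ | Flow taken off path $p$ in one iteration. |
| $L$ | Bound on the spectral radii of the reduced Hessians. |
| $\ell,\ \Delta$ | Lower and upper bounds on the scaling factors. |
| $Q$ | $L/\ell$. |
| $e_k$ | Relative cost error at iteration $k$. |

## I. INTRODUCTION

The gradient projection (GP) algorithm of Bertsekas [2] solves the optimal routing problem by repeatedly moving flow from longer paths to a shortest one, with length measured in marginal cost. Following an earlier analysis [3], Tsai, Antonio, and Huang [1, Theorem 1] bounded its number of iterations by $O(\varepsilon^{-2}h_{\min}N_{\max})$. In this paper, we reprove that theorem in the same computation model, which is stated in Section III.

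The argument of [1] passes through the Euclidean norm of the step. Its central estimate, Lemma 3 of [1], bounds the cost error by a multiple of that norm. The estimate combines a separate treatment of truncated steps, a bound on path lengths, the order of magnitude of the stepsize, a count of active paths, and Hölder's inequality. It is then squared and inserted into a descent inequality.

We need no such estimate. Fix a fraction $\lambda$. A path that loses at least this fraction of its flow pays for its share of the error through the decrease in cost. A path that loses less must be nearly shortest, so its share of the error is small. This gives a *linear* inequality between the error and the decrease, and that inequality telescopes. Hop bounds and path counts enter only afterward, to estimate $Q$.

Two general theories also bear on the problem. Luo and Tseng [4] proved linear convergence for a class of reduced-gradient projection methods from a local error bound, without expressing the rate in terms of network size. Nesterov [5] and, for varying metrics, Lee and Wright [6] obtained $O(1/k)$ rates by regarding each step as the minimizer of a quadratic model and comparing it with points on a segment toward an optimum. To follow that route here, one must set up the model in coordinates that change with the shortest paths, bound the distance to an optimum in those coordinates, and relate the model's decrease to the true decrease. Our argument reads what it needs directly from the update formula.

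Several ingredients are borrowed. The descent inequality (6) is standard for this algorithm [1], [7], and (7) is the Frank–Wolfe bound [8]. Lemma 3 below is essentially Lemma 2 of [1]. Classifying flow by whether its excess length passes a threshold is an idea used by Fischer and Vöcking [9] for selfish rerouting. Inequality (9) has the form of the recursion familiar from the Frank–Wolfe method and from [5], so the $\varepsilon^{-1}$ rate of Section V is what the general theory would predict. Our contribution is the path-by-path derivation of (9) for the GP iteration, and the proof that results.

Section II describes the problem and the algorithm. Section III gives the model and the theorem, and Section IV contains the proof. Section V improves the dependence on $\varepsilon$, and Section VI concludes. All OD pairs are updated at every iteration; we do not treat the one-source-at-a-time variant also studied in [1].

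## II. ROUTING PROBLEM AND THE GP ALGORITHM

Consider a directed network with $n$ nodes and a set $W$ of OD pairs. Each $w\in W$ has a demand $r_w>0$ and a finite set $P_w$ of admissible simple paths. A *routing* is a vector $x\ge 0$ of path flows with $\sum_{p\in P_w}x_p=r_w$ for every $w$. Its cost is

$$D(x)=\sum_a D_a(f_a),\qquad f_a=\sum_{p\ni a}x_p, \tag{1}$$

where $a$ ranges over the links. Let $x^*$ be an optimal routing, and let $D^*=D(x^*)$.

For a link of capacity $C_a$, the cost $D_a(f)$ equals $f/(C_a-f)$ up to $f=\rho_{\max}C_a$, where $\rho_{\max}\in(0,1)$ is a fixed constant. Beyond that point it is continued by its second-order Taylor polynomial. Thus $D_a$ is convex and twice continuously differentiable, $D_a(0)=0$, and for all $f\ge0$

$$D_a'(f)\ge \frac1{C_a},\qquad \frac{2}{C_a^2}\le D_a''(f)\le\frac{2}{(1-\rho_{\max})^3C_a^2}.$$

We write $x(k)$, $f(k)$, and $D(k)$ for the routing, link flows, and cost at iteration $k=0,1,\ldots$, and we omit $k$ when it is clear. A path is *active* if $x_p>0$. Its *length* is $d_p=\partial D/\partial x_p=\sum_{a\in p}D_a'(f_a)$.

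At each iteration, the algorithm chooses a shortest path in every $P_w$. Let $\bar p$ be the chosen path of the OD pair to which $p$ belongs, and let $g_p=d_p-d_{\bar p}\ge0$. The algorithm moves the amount

$$t_p=\min\left\{x_p,\ \frac{\alpha g_p}{m_p}\right\} \tag{2}$$

from every path $p$ to $\bar p$. Here $\alpha>0$ is the stepsize, and the scaling factors $m_p=m_p(k)$ are arbitrary numbers in $[\ell,\Delta]$, where $\ell>0$. For $p\neq\bar p$, this is the usual update $x_p(k+1)=[x_p-\alpha g_p/m_p]^+$.

Put $\sigma_{ap}=\mathbf 1[a\in p]-\mathbf 1[a\in\bar p]$. The iteration lowers $f_a$ by $\sum_p\sigma_{ap}t_p$, and $\sum_a\sigma_{ap}D_a'(f_a)=g_p$. By Taylor's theorem, there is a point $z$ between $f(k)$ and $f(k+1)$ such that

$$D(k+1)=D(k)-\sum_p g_pt_p+\frac12\sum_{p,q}H_{pq}\,t_pt_q, \tag{3}$$

where

$$H_{pq}=\sum_a D_a''(z_a)\,\sigma_{ap}\sigma_{aq}. \tag{4}$$

The *reduced Hessian* $H=H(k)$ is indexed by the active paths that are not chosen. All other paths have $t_p=0$.

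## III. COMPUTATION MODEL AND COMPLEXITY RESULT

The problem size is $n$. A *constant* is a positive number independent of $n$, $k$, and $\varepsilon$; in particular, $\ell$ and $\Delta$ are constants. We use the following assumptions from [1].

- **(A1)** The capacities lie between two constants, and $r_w\le r_{\max}$ for a constant $r_{\max}$. Consequently, there are constants with $D_a'\ge D'_{\min}$ and $D''_{\min}\le D_a''\le D''_{\max}$ on $[0,\infty)$.
- **(A2)** For a constant $D'_{\max}$, we have $D_a'(f_a(k))\le D'_{\max}$ for all $a$ and $k$. We put $\gamma=D'_{\max}/D'_{\min}\geq 1$.
- **(A3)** The routing $x(0)$ uses only minimum hop paths.
- **(A4)** For a constant $\nu$, no OD pair has more than $\nu$ active paths at any iteration.

Assumption (A2) is part of (13) in [1]. It says that link flows stay bounded during the run, so we list it as a hypothesis. The further assumptions of [1] that $D^*=\Omega(|W|)$ and that the demands are bounded below will not be needed. In the definition of $N_{\max}$, one may count all admissible paths, or only those that are active or chosen at any one iteration.

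Let $L>0$ be any upper bound on the spectral radii of the matrices $H(k)$, and let $Q=L/\ell$. The stepsize rule of [1] is

$$\frac{2c_2}{Q}\le\alpha\le\frac{2c_1}{Q}, \tag{5}$$

with constants $0<c_2\le c_1<1$. Put $\beta=1-c_1$.

Two standard inequalities follow at once. By (2) and (5), $t_p\le 2c_1g_p/L$. The last term of (3) is therefore at most $\frac L2\sum_pt_p^2\le c_1\sum_pg_pt_p$, and

$$D(k)-D(k+1)\ge\beta\sum_p g_pt_p . \tag{6}$$

Since $D$ is convex and $x$ and $x^*$ carry the same demands,

$$D(k)-D^*\le\sum_p d_p(x_p-x_p^*)=\sum_p g_p(x_p-x_p^*)\le\sum_p g_px_p. \tag{7}$$

Let $e_k=(D(k)-D^*)/D^*$, and let $T_I(n)$ be the first $k$ with $e_k\le\varepsilon$. By (6), the errors $e_k$ never increase.

*Theorem 1:* Assume (A1)–(A4), and let the stepsize satisfy (5). Then, for every $\varepsilon>0$ and every $n$,

$$T_I(n)=O(\varepsilon^{-2}Q).$$

Moreover, one may take $L=O(h_{\min}N_{\max})$, and then $T_I(n)=O(\varepsilon^{-2}h_{\min}N_{\max})$.

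## IV. PROOF OF THE COMPLEXITY RESULT

The first lemma compares the right-hand sides of (6) and (7) term by term. The other two supply the constants.

*Lemma 1:* For every $\lambda\in(0,1]$, every iteration, and every path $p$,

$$g_px_p\le\frac{g_pt_p}{\lambda}+\frac{\lambda\Delta r_{\max}}{\alpha}\,x_p .$$

*Proof:* If $t_p\ge\lambda x_p$, the first term on the right suffices. Otherwise $t_p<\lambda x_p\le x_p$, so (2) gives $g_p=m_pt_p/\alpha<\lambda\Delta r_{\max}/\alpha$, and the second term suffices. **Q.E.D.**

*Lemma 2:* We have $D^*\ge D'_{\min}\sum_w r_w$ and $D(0)\le\gamma D^*$.

*Proof:* Let $h_w\ge1$ be the hop distance of the pair $w$, and let $S=\sum_w r_wh_w$. Every routing has $\sum_af_a\ge S$, and equality holds for $x(0)$ by (A3). Since $D'_{\min}f\le D_a(f)\le fD_a'(f)$, it follows that $D^*\ge D'_{\min}S$ and $D(0)\le D'_{\max}S$. **Q.E.D.**

*Lemma 3:* The spectral radius of every $H(k)$ is at most $2\gamma\nu D''_{\max}h_{\min}N_{\max}$.

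*Proof:* Flow enters only chosen paths. Hence, a path $p$ that is active or chosen either has minimum hop count or has been shortest at some iteration. In the latter case, comparing it at that iteration with a minimum hop path used by $x(0)$ gives $D'_{\min}|p|\le d_p\le D'_{\max}h_{\min}$, where $|p|$ is the number of links of $p$. In both cases, $|p|\le\gamma h_{\min}$.

For an index $p$ of $H$, therefore, at most $2\gamma h_{\min}$ links have $\sigma_{ap}\ne0$. For a given link $a$, at most $N_{\max}$ OD pairs have an active or chosen path through $a$, so at most $\nu N_{\max}$ indices $q$ have $\sigma_{aq}\ne0$. By (4), the stated quantity bounds every absolute row sum of $H$, and hence its spectral radius. **Q.E.D.**

*Proof of Theorem 1:* We may assume that $x(0)$ is not optimal. Put

$$K=\max\left\{1,\ \frac{\Delta r_{\max}}{\alpha D'_{\min}}\right\}. \tag{8}$$

Sum Lemma 1 over all paths, apply (6) and (7), and divide by $D^*$. Since $\sum_px_p=\sum_wr_w\le D^*/D'_{\min}$, the result is

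$$e_k\le\frac{e_k-e_{k+1}}{\beta\lambda}+\lambda K\qquad\text{for all }\lambda\in(0,1]. \tag{9}$$

Suppose that $e_k>\varepsilon$ for $k=0,\ldots,T-1$, where $T\ge1$. Add (9) over these $k$, with $\lambda=(TK)^{-1/2}$. The sum telescopes, and $e_0\le\gamma$ by Lemma 2, so

$$T\varepsilon<\frac{\gamma}{\beta\lambda}+T\lambda K=\left(1+\frac\gamma\beta\right)\sqrt{TK}.$$

Thus

$$T_I(n)<\left(1+\frac{\gamma}{\beta}\right)^2\frac{K}{\varepsilon^2}.$$

It remains to check that $K=O(Q)$. We have $1/\alpha=O(Q)$ by (5). Also $1=O(Q)$: by (7), some active path $p$ has $g_p>0$ at iteration $0$, so $L\ge H_{pp}(0)\ge D''_{\min}$. This proves the first assertion, and Lemma 3 gives the second. **Q.E.D.**

*Remark:* The bound $O(\varepsilon^{-2}Q)$ uses (A2) only at $k=0$, and it does not use (A4). It holds for every valid $L$, including one much smaller than $h_{\min}N_{\max}$.

## V. IMPROVED DEPENDENCE ON THE ACCURACY

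The proof above uses the same $\lambda$ at every iteration. Letting $\lambda$ follow the current error saves a factor of $\varepsilon^{-1}$.

*Theorem 2:* Under the assumptions of Theorem 1, $T_I(n)=O(\varepsilon^{-1}Q)$ for every $\varepsilon>0$. If $L=O(h_{\min}N_{\max})$, then $T_I(n)=O(\varepsilon^{-1}h_{\min}N_{\max})$.

*Proof:* Again assume that $x(0)$ is not optimal, and let $M=\max\{K,\gamma\}=O(Q)$. Suppose that $e_{k+1}>0$. Since $0<e_k\le\gamma$, we may take $\lambda=e_k/(2M)$ in (9). Then $\lambda K\le e_k/2$, so

$$e_k-e_{k+1}\ge\frac{\beta e_k^2}{4M}\ge\frac{\beta e_ke_{k+1}}{4M}.$$

Hence $1/e_{k+1}\ge 1/e_k+\beta/(4M)$. Because $1/e_0\ge\beta/(4M)$, induction gives

$$e_k\le \frac{4M}{\beta(k+1)}\qquad\text{for all }k\ge 0.$$

Therefore $T_I(n)<4M/(\beta\varepsilon)$. **Q.E.D.**

## VI. CONCLUSION

Under the computation model of [1], the iteration bound for the GP algorithm follows from the fact that a path that loses only a small fraction of its flow is nearly shortest. Because this fact concerns one path in one iteration, the argument is unaffected by changes in the chosen paths or in the scaling factors. The same fact yields the sharper bound $O(\varepsilon^{-1}Q)$. Both results are upper bounds, and we do not claim that they are tight.
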